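\documentclass[10pt,twocolumn,prx]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Universality of Thermodynamic Networks:\\ A Short Proof without Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lipka-Bartosik \emph{et al.} that three-layer thermodynamic networks with negative differential conductance (NDC) can approximate every continuous function on a compact set. The original argument linearizes the hidden reservoirs, so as to imitate an artificial neural network, and then appeals to Hornik's universal approximation theorem. We replace both steps by one Taylor expansion in the strength of the input couplings. Every order of this expansion can be obtained with either sign: order zero by antisymmetry, order one by NDC, and all higher orders because the current is bounded. Universality then follows from the Weierstrass theorem. Only the signs of the differential conductances are used, and the steady state is stable by construction.
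\end{abstract}

\maketitle

\section{Introduction}

Reservoirs that exchange particles or charge adjust their potentials until the currents between them balance. If some potentials are imposed from outside and another is measured, this balance defines a function, which the system evaluates simply by relaxing. A basic question about any such device is which functions it can produce.

The answer is known for several kinds of networks. Circuits of ideal resistors, diodes, sources and amplifiers can emulate ReLU networks and are therefore universal~\cite{scellier}. Circuits of monotone resistors approximate exactly those continuous functions that are monotone and shift-equivariant~\cite{waarde}. For general transport laws, Lipka-Bartosik \emph{et al.}~\cite{source} introduced \emph{thermodynamic networks} and identified negative differential conductance (NDC) as the resource that makes them universal.

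To our knowledge, the argument of Ref.~\cite{source} is the only one given for this last result. It proceeds by emulation. The hidden reservoirs are linearized, the output is coupled weakly, and negative output weights are removed by a reflection. The approximation itself is delegated to Hornik's theorem~\cite{hornik}, whose proof combines duality with Fourier analysis. Finally, the conductances are sent to infinity while the inputs shrink, in order to suppress the linearization error.

In this work, we show that no neural network has to be emulated. We keep all couplings weak, treat the hidden reservoirs exactly, and obtain polynomials directly from the steady-state equation. Beyond basic real analysis, the proof uses only the contraction principle, the Weierstrass theorem, and the separation of a point from a closed convex cone.

The architecture, the two assumptions and the conclusion are those of Theorem~2 of Ref.~\cite{source}. We make explicit the regularity of the currents and the rescaling of the inputs, which enter there in the course of the proof. We also use the fact that the assumptions do not assign either type of edge to a particular layer. The statement becomes false if any one of these three conventions is dropped (Appendix~\ref{app:examples}).

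Several ingredients are borrowed. Weak coupling of the output comes from Ref.~\cite{source}, and a similar scaling appears in Ref.~\cite{scellier}. Testing density against signed measures is the method of Cybenko~\cite{cybenko} and Hornik~\cite{hornik}. Generating monomials by smoothing and expanding in small weights is due to Leshno \emph{et al.}~\cite{leshno}; see also Ref.~\cite{pinkus}, and Ref.~\cite{bilokopytov} for a version with moments. Our expansion is a smoothed form of Lagrange's reversion formula~\cite{whittaker}. What we add is the use of this formula for nonlinear hidden reservoirs, and the observation that a bounded current supplies both signs at every order above the first.

\section{Expressivity of thermodynamic networks}

\subsection{A single hidden reservoir}

Consider a reservoir that leaks linearly to a reference potential $b$. We connect it to inputs held at potentials $x_i/\Lambda$ through edges with a bounded, odd current--bias characteristic $\sigma$. Its steady-state potential $u$ satisfies
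\begin{align}
 u&=b+sH(x,u), \label{eq:node}\\
 H(x,v)&:=\sum_{i=1}^d a_i\,\sigma(x_i/\Lambda-v), \nonumber
\end{align}
where $sa_i>0$ are the couplings in units of the leak conductance. A weak edge from this reservoir to the output carries a current proportional to $\Phi(u)$, where $\Phi$ is the characteristic of that edge. Currents from different reservoirs add, so the network computes sums of the functions $\Phi(u)$ with \emph{positive} coefficients.

\subsection{Universal approximation}

Theorem~\ref{thm:main} of Appendix~\ref{app:proof} says that such sums suffice to approximate any continuous function. The appendix is self-contained, and here we only describe the idea.

\textit{Proof sketch.} For analytic characteristics, Lagrange's formula solves Eq.~\eqref{eq:node} in the form
\begin{equation}
 \Phi(u)=\Phi(b)+\sum_{k\ge1}\frac{s^k}{k!}\,
 \partial_b^{\,k-1}\!\left[\Phi'(b)H(x,b)^k\right].
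 \label{eq:lagrange}
\end{equation}
Once all orders below $k$ are available with both signs, they can be cancelled, and the term of order $k$ is isolated as $s\to0$. It therefore suffices to find both signs at each order. For $k=0$ we take $\Phi=\sigma$, which is odd. For $k=1$ we need both signs of $\Phi'(b)$, which is NDC. For $k\ge2$ we again take $\Phi=\sigma$ and vary $b$. For instance, integrating the second-order term over $b<v$ gives $\sigma'(v)H(x,v)^2$, while integrating it over $b>v$ gives the opposite, provided $\sigma'$ vanishes at infinity. In this way one obtains $\pm H^k$ for every $k$. These powers span all polynomials in the quantities $\sigma(x_i/\Lambda-v)$, which for large $\Lambda$ serve as coordinates on the input domain.

The full proof runs this argument in dual form, where no cancellations have to be tracked and $\sigma$ need only be bounded and Lipschitz.

\section{Conclusions}

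We derived the universality of thermodynamic networks from a single expansion of the steady state. NDC enters once, at first order, and only through its sign. Arbitrarily large conductances are thus unnecessary, and each reservoir can remain dominated by its leak, which guarantees stability. Like the original argument, ours gives no bound on the number of hidden reservoirs or on the size of the output signal. It would be interesting to know how both scale with the accuracy.

\onecolumngrid
\appendix

\section{Proof of the Universal Approximation Theorem}
\label{app:proof}

\subsection{Setting and assumptions}

\noindent\textbf{Architecture.} We use the three-layer network of Ref.~\cite{source}, with arbitrary fixed leak conductances $g_h,g_o>0$.
\begin{itemize}
\item There are $d$ clamped input reservoirs, which encode a point $x$ of a compact set $K\subset\mathbb R^d$.
\item There are $N$ hidden reservoirs of unit capacity. Reservoir $j$ has potential $\mu_j$ and loses the current $g_h(\mu_j-b_j)$ to a tunable reference $b_j$. It receives a current $I_{ij}$ from each input $i$.
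\item The output reservoir has unit capacity and potential $\mu_o$, and loses the current $g_o(\mu_o-b_o)$. It receives a current $\varepsilon_j\widetilde I_j(\mu_j,\mu_o)$ from each hidden reservoir, where $\varepsilon_j>0$.
\end{itemize}
We measure all potentials from the output reference, so that $b_o=0$.

\medskip
\noindent\textbf{Assumptions.} Write $I(z,y)$ for the current that an edge carries from potential $z$ to potential $y$.
\begin{description}
\item[(P1) Tunable differential conductance] For every point $(z,y)$ and every $G\in\mathbb R$, some available edge has $\partial_zI(z,y)=G$.
\item[(P2) Antisymmetric edges] For some odd function $\sigma$, edges with current $\varepsilon\,\sigma(z-y)$ are available, where $\varepsilon>0$ is the coupling strength.
\end{description}
We read these with three conventions.
\begin{description}
\item[(C1)] The function $\sigma$ is bounded, non-constant and $L$-Lipschitz, and the edges in (P1) are continuously differentiable. Ref.~\cite{source} uses this in its Lemma~2 and in Steps~2 and~3 of its proof.
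\item[(C2)] Input $i$ is clamped at $x_i/\Lambda$, where we may choose the scale $\Lambda\ge1$. Ref.~\cite{source} does the same in its Step~3.
\item[(C3)] An available edge may be used in either layer. The assumptions of Ref.~\cite{source} are likewise stated for the network as a whole.
\end{description}

\noindent\textbf{Steady state of a hidden reservoir.} Call $a\in(0,\infty)^d$ \emph{admissible} if $L\sum_ia_i\le\frac12$. We join a hidden reservoir to the inputs by edges of type (P2) with strengths $g_ha_i$. If its reference is $b$ and the output is disconnected, its steady state $u$ obeys
\begin{equation}
 u=b+H(x,u),\qquad H(x,v):=\sum_{i=1}^d a_i\,\sigma(x_i/\Lambda-v).
 \label{eq:hidden}
\end{equation}
The function $H$ is bounded, continuous, and $\frac12$-Lipschitz in $v$. Hence there is exactly one solution $u(x,b)$, and it is continuous. A \emph{unit} is a function on $K$ of the form
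\begin{equation}
 x\mapsto\Phi\bigl(u(x,b)\bigr),\qquad \Phi(z):=\widetilde I(z,0),
\end{equation}
where $a$ is admissible, $b\in\mathbb R$, and $\widetilde I(z,y)$ is either $\sigma(z-y)$ or an edge from (P1). For a given $\Lambda$, let $\mathcal C\subset C(K)$ be the uniform closure of the finite sums of units with positive coefficients. It is a closed convex cone.

\subsection{Theorem and Proof}

\begin{theorem}[Universal approximation~\cite{source}]
\label{thm:main}
In the setting above, assume \emph{(P1)} and \emph{(P2)}. Let $K\subset\mathbb R^d$ be compact, $f\in C(K)$ and $\delta>0$. Then one can choose $N$, the edges, the references $b_j$, and scales $\Lambda\ge1$ and $\nu>0$, so that the network has a stable steady state $\mu^\star(x)$ for every $x\in K$, and $N_\theta(x):=(\mu_o^\star(x)-b_o)/\nu$ satisfies
\begin{equation*}
 \sup_{x\in K}|N_\theta(x)-f(x)|<\delta .
\end{equation*}
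\end{theorem}

We need two lemmas. The first reduces the theorem to a statement about $\mathcal C$, and the second expresses the boundedness of $\sigma$ in the form that we will use.

\begin{lemma}
\label{lem:readout}
Every function in $\mathcal C$ is a uniform limit of maps $N_\theta$ given by stable steady states.
\end{lemma}

\begin{proof}
It suffices to treat a finite sum $S=\sum_jc_j\Phi_j(u_j)$ with $c_j>0$. Take one hidden reservoir for each term and put $\varepsilon_j=\nu g_oc_j$. The dynamics is $\dot\mu_\alpha=g_\alpha[T_\alpha(\mu)-\mu_\alpha]$, where $g_j=g_h$ and
\begin{equation}
 T_j(\mu)=b_j+H_j(x,\mu_j)-\nu\,\frac{g_o}{g_h}\,c_j\widetilde I_j(\mu_j,\mu_o),
 \qquad
 T_o(\mu)=\nu\sum_jc_j\widetilde I_j(\mu_j,\mu_o).
\end{equation}
Fix any $r>\max_j(|b_j|+\sup|H_j|)$ and give $Q=[-r,r]^{N+1}$ the maximum norm. At $\nu=0$, the map $T$ is a $\frac12$-contraction of $Q$ into a smaller cube, with fixed point $\mu^0=(u_1,\dots,u_N,0)$. The terms containing $\nu$ do not depend on $x$, and their size and Lipschitz constant on $Q$ are $O(\nu)$. For small $\nu$ and all $x\in K$, the map $T$ is therefore a $\frac34$-contraction of $Q$ into its interior. Its unique fixed point satisfies $\|\mu^\star-\mu^0\|\le\frac12\|\mu^\star-\mu^0\|+O(\nu)$. Thus $\mu^\star=\mu^0+O(\nu)$ and, uniformly on $K$,
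\begin{equation}
 N_\theta=\sum_jc_j\widetilde I_j(\mu_j^\star,\mu_o^\star)=S+O(\nu).
\end{equation}
The flow points into $Q$ at its boundary, and any largest coordinate of $|\mu-\mu^\star|$ decays at a relative rate of at least $\frac14\min(g_h,g_o)$. Hence $\mu^\star$ is stable and attracts all of $Q$.
\end{proof}

Below, a \emph{mollifier} is a smooth probability density on $\mathbb R$ with compact support. Recall that the Lipschitz function $\sigma$ is the integral of its derivative, which exists almost everywhere (a.e.) and satisfies $|\sigma'|\le L$.

\begin{lemma}
\label{lem:bounded}
Let $q=\sigma'M$ with $M\colon\mathbb R\to\mathbb R$ bounded and continuous, and let $n\ge1$. If $(\rho*q)^{(n)}\ge0$ for every mollifier $\rho$, then $q=0$ a.e.
\end{lemma}

\begin{proof}
The function $h=\rho*q$ and all its derivatives are bounded. If $n\ge2$, then $h^{(n-2)}$ is bounded and convex, hence constant, so the hypothesis also holds for $n-1$. We may thus take $n=1$. Letting $\rho$ concentrate at the origin shows that $q$ is non-decreasing outside a null set.

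Unless $q=0$ a.e., it follows that on some half-line $q$ has one sign and $|q|\ge\eta>0$ a.e. On this half-line $|M|\ge\eta/L$, so the continuous function $M$ has one sign too. Then $\sigma'=q/M$ has one sign and is bounded away from zero a.e.\ on a half-line, which is impossible because $\sigma$ is bounded.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}.} We reduce the claim to the vanishing of certain moments, and prove this by induction on their order.

\medskip
\noindent\textbf{Step 1: Reduction to moments.} Since $\sigma$ is Lipschitz, odd and non-constant, there is a point $v_0$ with $\sigma'(v_0)=\sigma'(-v_0)\ne0$. Put $y_i(x):=\sigma(x_i/\Lambda-v_0)$. By the definition of the derivative,
\begin{equation}
 \xi_i(x):=\Lambda\,\frac{y_i(x)-\sigma(-v_0)}{\sigma'(-v_0)}\;\longrightarrow\;x_i
 \qquad\text{uniformly on $K$ as }\Lambda\to\infty .
\end{equation}
The Weierstrass theorem gives a polynomial $P$ with $\sup_K|P-f|<\delta$. Fix $\Lambda$ so large that also $\sup_K|P(\xi)-f|<\delta$. The function $P(\xi)$ is a polynomial in $y=(y_1,\dots,y_d)$. By Lemma~\ref{lem:readout}, it is enough to show that $\mathcal C$ contains every polynomial in $y$.

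By the Hahn--Banach and Riesz theorems, any continuous function outside $\mathcal C$ has negative integral against some finite signed measure $m$ on $K$ such that
\begin{equation}
 \int_K\Phi\bigl(u(x,b)\bigr)\dd m(x)\ge0\qquad\text{for every unit.}
 \label{eq:dual}
\end{equation}
So let $m$ satisfy Eq.~\eqref{eq:dual}. We must show that it annihilates all polynomials in $y$. For admissible $a$, define the bounded continuous functions $M_k(v):=\int_KH(x,v)^k\dd m(x)$. We will prove that
\begin{equation}
 \sigma'M_k=0\quad\text{a.e.},\qquad k=0,1,2,\dots
 \label{eq:claim}
\end{equation}
This suffices. Indeed, if $M_k(v_0)\neq0$, Eq.~\eqref{eq:claim} would make $\sigma$ constant near $v_0$. Hence $M_k(v_0)=\int_K(a\cdot y)^k\dd m$ vanishes for all admissible $a$. It is a polynomial in $a$ that vanishes on an open set, so its coefficients are zero. These coefficients are positive multiples of the integrals of the monomials of degree $k$ in $y$.

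Now fix an admissible $a$. For $0<s\le1$ the vector $sa$ is also admissible, and we write $u_s(x,b)$ for the solution of $u=b+sH(x,u)$.

\medskip
\noindent\textbf{Step 2: Orders zero and one.} Since $H$ is bounded and Lipschitz in $v$, we have $u_s=b+sH(x,b)+O(s^2)$ uniformly on $K$. Take $\Phi=\sigma$ in Eq.~\eqref{eq:dual} and let $s\to0$. This gives $\sigma(b)\,m(K)\ge0$ for every $b$. The odd function $\sigma$ takes both signs, so $M_0=m(K)=0$. For an edge from (P1) we then find
\begin{equation}
 0\le\lim_{s\to0}\frac1s\int_K\bigl[\Phi(u_s)-\Phi(b)\bigr]\dd m=\Phi'(b)\,M_1(b).
\end{equation}
By (P1), at each $b$ the conductance $\Phi'(b)$ can be given either sign. Hence $M_1=0$.

\medskip
\noindent\textbf{Step 3: Higher orders.} Let $k\ge2$, and suppose that Eq.~\eqref{eq:claim} holds at all lower orders. The map $v\mapsto v-sH(x,v)$ is strictly increasing and sends $u_s$ to $b$. Therefore $u_s>v$ exactly when $b>v-sH(x,v)$, and
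\begin{equation}
 \sigma(u_s)-\sigma(b)=\int_{\mathbb R}\sigma'(v)
 \bigl[\mathbf 1_{\{b>v-sH(x,v)\}}-\mathbf 1_{\{b>v\}}\bigr]\dd v .
\end{equation}
Take a mollifier $\rho$, its primitive $R(z)=\int_{-\infty}^z\rho$, and any $\beta\in\mathbb R$. Integrate the last identity against $\rho(\beta-b)\dd b\dd m(x)$. The left side becomes non-negative, by Eq.~\eqref{eq:dual} and $m(K)=0$. Fubini's theorem and Taylor's formula for $R$ give
\begin{align}
 0&\le\int_K\int_{\mathbb R}\sigma'(v)\Bigl[R\bigl(\beta-v+sH(x,v)\bigr)-R(\beta-v)\Bigr]\dd v\dd m(x)\nonumber\\
  &=\sum_{l=1}^k\frac{s^l}{l!}\,\bigl(\rho*(\sigma'M_l)\bigr)^{(l-1)}(\beta)+O(s^{k+1}).
 \label{eq:expansion}
\end{align}
The remainder has this size because $H$ and $\sigma'$ are bounded, and only $v$ in a bounded interval independent of $x$ and $s$ contributes. The terms with $l<k$ vanish by the induction hypothesis. Dividing by $s^k$ and letting $s\to0$ leaves $(\rho*(\sigma'M_k))^{(k-1)}\ge0$. Lemma~\ref{lem:bounded} now gives $\sigma'M_k=0$ a.e. This proves Eq.~\eqref{eq:claim}, and with it the theorem. \hfill$\square$

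\medskip
The proof uses less than (P1): at each point $(b,0)$ it needs just one edge of positive and one of negative differential conductance, however small. Moreover, if $\sigma$ is strictly increasing, one can take $\Lambda=1$. In that case $y$ separates the points of $K$, so polynomials in $y$ are dense by the Stone--Weierstrass theorem.

\section{Role of the conventions}
\label{app:examples}

This appendix is not needed for the proof. It shows that none of (C1)--(C3) can simply be omitted. We take $d=1$ and $K=[-1,1]$.

\medskip
\noindent\textbf{Without (C1).} The Ohmic edges $G(z-y)$ with $G\in\mathbb R$ satisfy (P1) and (P2). Their steady-state equations are linear, so $N_\theta$ is affine whenever they determine it.

\medskip
\noindent\textbf{Without (C2).} The edges $A\sin[2\pi n(z-y)]$ with $A\in\mathbb R$ and $n\in\{1,2\}$ satisfy (P1), (P2) and (C1). For $\Lambda=1$, the inputs $x=0$ and $x=1$ produce identical dynamics and cannot be distinguished.

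\medskip
\noindent\textbf{Without (C3).} Suppose that all output edges must be of type (P2), with $\sigma=\tanh$, and that all input edges must come from the smooth family
\begin{equation}
 I(z,y)=-\kappa\left[\tfrac12\ln\bigl(1+\tfrac12\sin\omega z\bigr)+y\right],
 \qquad \kappa>0,\quad\omega\in\mathbb R .
\end{equation}
This family satisfies (P1), because $\partial_zI=-\kappa\omega\cos(\omega z)/(4+2\sin\omega z)$ is continuous in $\omega$ and unbounded in both directions. For one hidden reservoir, put $p=\tanh(\mu_j-\mu_o)$ and $\zeta(x)=1+\frac12\sin(\omega x/\Lambda)$. Its current balance can be rearranged as
\begin{equation}
 \zeta=e^{2[g_hb_j-(\kappa+g_h)\mu_o]/\kappa}
 \left(\frac{1-p}{1+p}\right)^{1+g_h/\kappa}e^{-2\varepsilon_jp/\kappa}.
\end{equation}
The last two factors are positive, decreasing and convex in $p\in(-1,1)$, and hence so is their product. Inverting, we see that $p$ is convex in $\zeta$ and decreasing in $\mu_o$. Since $\zeta(1)+\zeta(-1)=2\zeta(0)$, the total current $J(x,\mu_o)=\sum_j\varepsilon_jp_j$ into the output satisfies
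\begin{equation}
 J(1,\mu_o)+J(-1,\mu_o)\ge2J(0,\mu_o).
\end{equation}
The output potential is the zero of $g_o\mu_o-J(x,\mu_o)$, which is strictly increasing in $\mu_o$. Consequently $\max\{N_\theta(1),N_\theta(-1)\}\ge N_\theta(0)$ for every choice of parameters and scales, and the error in approximating $f(x)=-x^2$ is at least $\frac12$.

The arrangement of edges in this example is the one used in the proof in Ref.~\cite{source}. That proof takes the constant in its linearization error to be independent of $\Lambda$, although the input edges change with $\Lambda$. The example shows that (P1) alone does not guarantee this. The proof in Appendix~\ref{app:proof} requires no such estimate.

\end{document}
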